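# Exact correction of Pearson residuals in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordeiro and Simas corrected Pearson residuals so that their distribution agrees with that of the true Pearson residuals to order $n^{-1}$. We ask whether the agreement can be made exact. For models with an intercept and any link, this is impossible unless the response is normal or, up to an affine map, gamma. For gamma models with canonical link we construct an exactly corrected residual that does not require the dispersion to be known. It needs only two residual degrees of freedom and leverage below one. For inverse Gaussian models with canonical link, known dispersion and a regular design of fixed dimension, the smallest Kolmogorov error attainable uniformly over a ball of parameters lies between $\exp(-Cn^{1/3})$ and $\exp(-cn^{1/3})$. For the variance function $\mu^\xi$, $\xi>2$, the exponent $1/3$ becomes $1-2/\xi$.

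## 1 Introduction

A residual is judged against a reference distribution, and the natural reference is the law of the unobserved error that it estimates. Fitting the model distorts this law. Asymptotic corrections remove the leading part of the distortion, but they do not tell us how much of the remainder is unavoidable.

In a generalized linear model (GLM), the responses $Y_1,\dots,Y_n$ are independent with Lebesgue densities
$$\pi(y;\theta_j,\phi)=\exp[\phi\{y\theta_j-b(\theta_j)\}+c(y,\phi)].\tag{1}$$
The means are $\mu_j=b'(\theta_j)$ and the variances are $\phi^{-1}V_j$, where $V_j=b''(\theta_j)$. The model matrix $X$ has rows $X_j^T$ and rank $p<n$. The link expresses $\theta_j$ as a function of $\eta_j=X_j^T\beta$, defined on an open interval and having a continuous nonzero derivative. The Pearson residual and the true Pearson residual are
$$R_i=\hat V_i^{-1/2}(Y_i-\hat\mu_i),\qquad \varepsilon_i=V_i^{-1/2}(Y_i-\mu_i),$$
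where hats denote maximum likelihood estimates.

Cox and Snell (1968) found the first two moments of general residuals to order $n^{-1}$, and Loynes (1969) corrected their whole distribution to that order. For GLMs the corresponding steps were taken by Cordeiro (2004) and by Cordeiro and Simas (2009), whose corrected residual has the form $R_i'=R_i+\rho_i(R_i)$. Rocha and Simas (2016) extended it to nonlinear predictors, again to order $n^{-1}$. The last two papers note that the law of $\varepsilon_i$ depends on $\mu_i$ in the inverse Gaussian model, and argue that this does no harm.

When the reference law is completely known and the link is canonical, it can be reached exactly through the conditional probability integral transformation of O'Reilly and Quesenberry (1973). The difficulty is that the law of $\varepsilon_i$ usually depends on unknown parameters. Reproducing it is then a problem of comparison of experiments (Blackwell, 1953; Le Cam, 1964; Torgersen, 1991). Lou, Bresler and Pananjady (2024) solve such problems for Laplace, Erlang and uniform location models by truncating signed kernels. We know of no corresponding result for Pearson residuals.

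Call a statistic, possibly randomized, *exact* if it has the law of $\varepsilon_i$ at every parameter value. Our aim is to find which families admit an exact statistic, and how nearly exactness can be approached in others. The theorems concern one residual at a time.

Section 2 shows that, in models with an intercept, only the normal and gamma families can admit an exact statistic. Section 3 constructs one for canonical gamma models with unknown $\phi$. Section 4 gives a lower bound for responses with a finite endpoint, and attains its exponent for canonical power variance models with $\xi>2$ and known $\phi$. Section 5 treats special models and Section 6 concludes. The Appendix contains the saddlepoint argument needed in Section 4.

## 2 Families that admit an exact correction

When $\phi$ is known, we absorb it into $\theta$ and $b$ and take $\phi=1$. This multiplies all residuals by a constant. We then regard $b$ as the logarithm of a Laplace transform, equal to $+\infty$ where the transform diverges. Let $\Theta$ be the interior of its domain and let $\sigma(\theta)=b''(\theta)^{1/2}$, so that
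$$\log E_\theta e^{t\varepsilon}=b(\theta+t/\sigma)-b(\theta)-t\mu/\sigma .\tag{2}$$

**Theorem 1.** *Suppose that the model has an intercept and that $\phi$ is known. If an exact statistic exists, for some sample size and some link, then the family (1) is normal or an affine image of a gamma family.*

*Proof.* Let $T$ be exact. Setting all slopes to zero, we obtain a random sample with parameter $\theta$, for which $T$ has the law of $\varepsilon$ when $\theta$ lies in an open interval. The Laplace transform $e^b$ is holomorphic on $\Theta+\mathrm i\mathbb R$. Hence, for real $t$, both $E_\theta e^{\mathrm itT}$ and $E_\theta e^{\mathrm it\varepsilon}$ are real analytic in $\theta$, and the two laws agree on all of $\Theta$.

Suppose first that the support of $Y$ has a finite upper or lower endpoint $y_*$. The laws of $T$ are mutually absolutely continuous, so the endpoint $(y_*-\mu)/\sigma$ does not depend on $\theta$. Thus $V$ is proportional to $(\mu-y_*)^2$. Since the variance function determines the family, this is the gamma case.

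Suppose now that the support is unbounded in both directions. Take $\theta_1<\theta_0<\theta_2$ in $\Theta$, and put $\sigma_k=\sigma(\theta_k)$ and $w=(\theta_2-\theta_0)/(\theta_2-\theta_1)$. The joint densities satisfy $p_{\theta_0}=Cp_{\theta_1}^wp_{\theta_2}^{1-w}$. Hölder's inequality therefore gives $E_{\theta_0}e^{wtT}\le C(E_{\theta_1}e^{tT})^w$. By (2),
$$b(\theta_0+wt/\sigma_0)\le w\,b(\theta_1+t/\sigma_1)+C'(1+t),\qquad t>0,\tag{3}$$
where $C'$ does not depend on $t$. We claim that $\sigma_1\le\sigma_0$. Let $\bar\theta=\sup\Theta$.

If $\bar\theta<\infty$, the right side of (3) is finite for $t<(\bar\theta-\theta_1)\sigma_1$. Hence $w(\bar\theta-\theta_1)\sigma_1\le(\bar\theta-\theta_0)\sigma_0$, and the claim follows on letting $\theta_2\uparrow\bar\theta$.

If $\bar\theta=\infty$ and $\sigma_1>\sigma_0$, choose $\theta_2$ so large that $w/\sigma_0>1/\sigma_1$. The support is unbounded above, so $b'(\theta)\to\infty$ and $b$ is eventually positive. By convexity, for some $c>0$ and all large $t$,
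$$b(\theta_0+wt/\sigma_0)-w\,b(\theta_1+t/\sigma_1)\ge ct\,b'(\theta_1+t/\sigma_1).$$
This contradicts (3).

Thus $\sigma$ is nondecreasing. The same argument applied to $-Y$ shows that it is nonincreasing. So $V$ is constant and the family is normal. ∎

Our positive results use the following construction. Let $W$ be sufficient, and suppose that the conditional distribution function $H_W$ of $R_i$ given $W$ is continuous. Then $H_W(R_i)$ is uniform and independent of $W$. For any distribution function $K_W$ depending only on $W$, with quantile function $K_W^{-1}$, the statistic
$$T_i=K_W^{-1}\{H_W(R_i)\}\quad\text{satisfies}\quad P(T_i\le x)=EK_W(x).\tag{4}$$
Given $W$, it is a nondecreasing function of $R_i$. We therefore need an unbiased, or nearly unbiased, estimator of $P(\varepsilon_i\le x)$ that is itself a distribution function. The main difficulty is to obtain monotonicity in $x$.

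For asymptotic statements we assume:

**(A)** The dimension $p$, the index $i$ and the row $X_i\ne0$ are fixed. The rows of $X$ are uniformly bounded, and the smallest eigenvalue of $X^TX/n$ is bounded away from zero. For $\beta$ in a fixed closed ball $\mathcal B$ of positive radius, all $\eta_j$ lie in a fixed compact subset of their admissible interval.

From now on, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

## 3 Gamma models with unknown dispersion

Consider the gamma model with $\mu_j^{-1}=X_j^T\beta>0$ and with both $\beta$ and $\phi$ unknown. The true residual has density
$$\frac{e^{-\phi d(x)}}{(1+x)G(\phi)},\quad x>-1,\qquad d(x)=x-\log(1+x),\quad G(\phi)=\Gamma(\phi)e^\phi\phi^{-\phi}.\tag{5}$$
Put $S=X^TY$ and $D=\sum_j\log(\hat\mu_j/Y_j)$. The statistic $W=(S,D)$ is equivalent to $(S,\sum\log Y_j)$, and so is complete and sufficient.

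**Theorem 2.** *Let $X$ be any model matrix of rank $p<n$ for which $X\beta>0$ for some $\beta$.*

*(a) There is a distribution function $K_W$ such that $EK_W(x)=P(\varepsilon_i\le x)$ for all $x$, $\beta$ and $\phi$. In particular, a randomized exact statistic exists.*

*(b) If $n\ge p+2$ and $X$ keeps rank $p$ when its $i$th row is deleted, the nonrandomized residual (4) is exact. At every $(\beta,\phi)$ it minimizes $E(T-R_i)^2$ among all exact statistics $T$.*

*(c) Under (A), $T_i-\varepsilon_i\to0$ in probability for each $\beta\in\mathcal B$ and $\phi>0$.*

We first describe the residuals given $S=s$. The set $\{y>0:X^Ty=s\}$ is bounded, and $\sum\log y_j$ has a unique maximizer on it. The Lagrange equations show that this maximizer is $\hat\mu$. Since $Y_j=\hat\mu_j(1+R_j)$, the vector of residuals lies in
$$\mathcal E=\Big\{r:\sum_jX_j\hat\mu_jr_j=0\Big\}.$$
This space has dimension $m=n-p$. Multiplying its defining equation by $\hat\beta^T$ shows that $\sum r_j=0$ on it. The conditional density of the residuals is $\prod_j(1+r_j)^{\phi-1}/Z(\phi)$, where
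$$Z(\phi)=\int_{\{r\in\mathcal E:\ r_j>-1\text{ for all }j\}}\prod_j(1+r_j)^{\phi-1}\,dr .$$
The function $Z$ is the Laplace transform of a positive measure on $[0,\infty)$. For almost every $s$ it is finite for all $\phi>0$, and
$$E(e^{-tD}\mid S=s)=Z(\phi+t)/Z(\phi).\tag{6}$$

**Lemma 1.** *There is a positive measure $\lambda$ on $[0,\infty)$ such that $Z(\phi)=G(\phi)\int e^{-\phi a}\lambda(da)$ for all $\phi>0$.*

The first step of the proof is a known argument for the monotonicity of the period of an oscillator (Schaaf, 1985; see also Chicone, 1987). We include it for completeness.

*Proof.* Both sides are Laplace transforms of positive measures, so it suffices to treat $\phi\ge1$. By polar coordinates in $\mathcal E$, it further suffices to factorize
$$Z_\omega(\phi)=\int_I|t|^{m-1}P(t)^{\phi-1}dt,\qquad P(t)=\prod_j(1+t\omega_j).$$
Here $\omega\in\mathcal E$ is a unit vector, and $I$ is the interval between the two roots of $P$ adjacent to $0$. The polynomial $P$ has only real roots and is strictly log-concave on $I$. Also $P(0)=1$, $P'(0)=0$ and $P''(0)=-1$. Hence the equation $P(t)=1-v^2$ defines a smooth increasing bijection $t=u(v)$ from $(-1,1)$ onto $I$, with $u'>0$.

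*Step 1: $u'''\ge0$.* If $P$ is quadratic, $u$ is linear. Otherwise $f=-P'/2$ and $f'$ are nonconstant polynomials with only real roots. Their logarithmic derivatives have negative derivative, so
$$f'^2>ff''\ \text{ where }f\ne0,\qquad f''^2>f'f'''\ \text{ where }f'\ne0 .$$
Differentiating $f(u)u'=v$ three times gives
$$f'u'^2+fu''=1,\qquad f''u'^3+3f'u'u''+fu'''=0,$$
$$f'''u'^4+6f''u'^2u''+3f'u''^2+4f'u'u'''+fu''''=0 .$$
At a zero $v\ne0$ of $u'''$, the first two equations give $3f'=u'^2(3f'^2-ff'')>0$. At $v=0$ we have $f=0$ and $f'=1/2$. In both cases $u''=-f''u'^2/(3f')$, and the third equation becomes
$$4f'u'u'''+fu''''=\frac{u'^4(5f''^2-3f'f''')}{3f'}>0 .$$
Thus $u'''(0)>0$. At a first positive zero of $u'''$ we would have $f>0$ and hence $u''''>0$, which is impossible. Replacing $\omega$ by $-\omega$ deals with $v<0$.

*Step 2: a monotone weight.* For $0\le v<1$, put $u_+(v)=u(v)$ and $u_-(v)=-u(-v)$. Then
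$$Z_\omega(\phi)=\int_0^1(1-v^2)^{\phi-1}h(v)\,dv,\qquad h=u_+^{m-1}u_+'+u_-^{m-1}u_-' ,$$
and $h'\ge u_+^{m-1}u_+''+u_-^{m-1}u_-''$. By Step 1, the functions $u_\pm''$ are nondecreasing and have nonnegative sum. If both are nonnegative at $v$, then $h'(v)\ge0$.

Suppose instead that, say, $u_+''(v)<0$. Then $u_+''<0<u_-''$ on $[0,v]$. Since $u_+$ and $u_-$ have the same value and slope at $0$, we get $u_-(v)\ge u_+(v)$. Consequently $h'\ge u_+^{m-1}(u_+''+u_-'')\ge0$ at $v$. So $h$ is nondecreasing.

*Step 3: the factorization.* The function
$$\Pi(w)=\int_0^{\sqrt w}\frac{h(v)\,dv}{\sqrt{w-v^2}}=\int_0^{\pi/2}h(\sqrt w\sin a)\,da$$
is positive and nondecreasing. It defines a positive measure $d\Pi$ on $[0,1)$, with an atom $\Pi(0)$ at zero. Let $\mathrm B$ denote the beta function. Evaluating $\int_0^1(1-w)^{\phi-3/2}\Pi(w)dw$ in two ways by Tonelli's theorem gives
$$\mathrm B(\phi-\tfrac12,\tfrac12)\,Z_\omega(\phi)=(\phi-\tfrac12)^{-1}\int(1-w)^{\phi-1/2}d\Pi(w).$$
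Now $(\phi-\frac12)\mathrm B(\phi-\frac12,\frac12)\mathrm B(\phi,\frac12)=\pi$, and the duplication formula gives $\mathrm B(\phi,\frac12)=G(\phi)^2/\{2G(2\phi)\}$. Therefore
$$\frac{Z_\omega(\phi)}{G(\phi)}=\frac1{2\pi}\,\frac{G(\phi)}{G(2\phi)}\int(1-w)^{\phi-1/2}d\Pi(w).$$
The integral is the Laplace transform of a positive measure, in the variable $-\log(1-w)$. For $l\ge1$, Binet's formula gives
$$\frac{G(\phi)}{G(l\phi)}=\sqrt l\,\exp\int_0^\infty e^{-\phi t}\,\frac{k(t)-k(t/l)}t\,dt,\qquad k(t)=\tfrac12\coth\tfrac t2-\tfrac1t .\tag{7}$$
Since $k$ is increasing, (7) is also such a transform, and so is the product. ∎

*Proof of Theorem 2.* (a) We use the standard passage from a convolution factor to a randomization (see Torgersen, 1991). Fix $s$. Let $\varepsilon^*$ have density (5), and let $A^*$ be independent of it with law proportional to $e^{-\phi a}\lambda(da)$. By Lemma 1 and (6), $d(\varepsilon^*)+A^*$ has the conditional law of $D$.

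This sum is sufficient for $\phi$ in the pair $(\varepsilon^*,A^*)$. Define $K_{(s,D)}$ as the conditional distribution function of $\varepsilon^*$ given that the sum equals $D$. It is free of the parameters, and $E\{K_W(x)\mid S\}=P(\varepsilon_i\le x)$.

(b) The map $y\mapsto(X^Ty,y_i,\sum\log y_j)$ has rank $p+2$ almost everywhere. Hence $H_W$ is almost surely continuous and (4) applies. By completeness, every exact statistic has conditional distribution function $K_W$ given $W$. Among couplings of $H_W$ and $K_W$, the monotone coupling minimizes the mean squared difference.

(c) Apply (a) to each of $l=\lfloor n/(p+1)\rfloor$ disjoint blocks of $p+1$ observations, reparametrizing a block if its rank is below $p$. The average of the resulting estimators is unbiased and has variance at most $1/(4l)$. By completeness and the Rao–Blackwell theorem, the same bound holds for $K_W(x)$. So $K_W$ is consistent for the distribution function of $\varepsilon_i$.

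We next show that $Y_i$ is asymptotically independent of $W$. Removing a small fixed fraction of the rows leaves the smallest eigenvalue of $X^TX$ above $cn$. By the Cauchy–Binet formula, we can therefore choose at least $cn$ disjoint groups of $p+1$ rows, avoiding row $i$, such that the first $p$ rows of each group have determinant at least $c$ in absolute value.

For such a group, the map $y\mapsto\sum(X_jy_j,\log y_j)$ has Jacobian at least $1$ in absolute value at $(1,\dots,1,c')$, if $c'$ is a small constant. By the inverse function theorem, the contribution of each group has density bounded below on a cube of fixed size.

Consequently $\Sigma=\sum_{j\ne i}(X_jY_j,\log Y_j)$ contains, with probability tending to one, a growing number of independent summands uniform on translates of one cube. A fixed translation of $\Sigma$ thus changes its law by $o(1)$ in total variation. It follows that $P(Y_i\le y\mid W)\to P(Y_i\le y)$ in probability.

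Both limiting distribution functions are continuous and strictly increasing on their supports. The two convergences are therefore uniform, and (4) gives $T_i-\varepsilon_i\to0$ in probability. ∎

## 4 The best attainable accuracy

We return to known $\phi$, normalized to $1$. Define
$$\Delta_n=\inf_T\ \sup_{\beta\in\mathcal B}\ \sup_x\big|P_\beta(T\le x)-P_\beta(\varepsilon_i\le x)\big|,$$
where $T$ ranges over all statistics, randomized or not. Let $F(y;\theta)$ be the distribution function of (1).

**Theorem 3.** *Assume (A), with any link. Suppose that the support has a finite lower endpoint $y_*$ and that the family is not a shifted gamma family. Then there are $\theta_0$, $c$ and $C$ such that, for all $k\ge2$ and $0<\delta\le c/k$,*
$$\Delta_n\ge\Big\{\tfrac12F(y_*+\delta;\theta_0)\,e^{-Ckn\delta^2}\Big\}^{k/(k-1)}.\tag{8}$$

*Proof.* The lower endpoint $\ell(\theta)=(y_*-\mu)/\sigma$ of $\varepsilon$ is analytic and not constant. Choose $\beta_0$ in the interior of $\mathcal B$ such that $\ell'\ne0$ at the corresponding value $\theta_0$ of $\theta_i$. For small $\delta$ there is $\beta_1\in\mathcal B$, with $|\beta_1-\beta_0|\le C\delta$, at which the endpoint is $\ell_1=\ell(\theta_0)+\delta/\sigma(\theta_0)$. If $T$ has maximal error $\Delta$, then
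$$P_{\beta_1}(T\le\ell_1)\le\Delta,\qquad P_{\beta_0}(T\le\ell_1)\ge F(y_*+\delta;\theta_0)-\Delta .$$
Let $L=dP_{\beta_0}/dP_{\beta_1}$. Write the canonical parameters under $\beta_1$ and $\beta_0$ as $\theta_j$ and $\theta_j+d_j$, where $d_j=O(\delta)$. Taylor's theorem gives
$$\log E_{\beta_1}L^k=\sum_j\big[b(\theta_j+kd_j)-b(\theta_j)-k\{b(\theta_j+d_j)-b(\theta_j)\}\big]\le Ck^2n\delta^2 .$$
By Hölder's inequality, $P_{\beta_0}(T\le\ell_1)\le\Delta^{1-1/k}e^{Ckn\delta^2}$. Since $\Delta\le\Delta^{1-1/k}$, (8) follows. ∎

Consider now the families with $V\propto\mu^\xi$, $\xi>2$. They are the exponential tilts of positive stable laws (Jørgensen, 1987). With $\gamma=\xi-2$ and $\alpha=\gamma/(1+\gamma)$, the function $b(\theta)$ is a negative multiple of $(-\theta)^\alpha$, and $\pi(y;\theta)=e^{\theta y-b(\theta)}f_0(y)$ for $\theta<0$.

The classical integral representation and asymptotics of the stable density $f_0$ (Kanter, 1975; Zolotarev, 1986, Chapter 2) state that
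$$f_0(y)=y^{-\gamma-1}\exp(-a_0y^{-\gamma})\,M(y^{-\gamma}),\qquad y>0.\tag{9}$$
Here $a_0>0$ and $M$ is the Laplace transform of a positive measure on $[0,\infty)$. Moreover $M(z)\asymp z^{-1/2}$ as $z\to\infty$, and $M(z)\asymp z^{-\alpha}$ as $z\to0$.

**Theorem 4.** *Let $V\propto\mu^\xi$ with $\xi>2$, let $\phi$ be known, and assume (A). For the canonical link and all large $n$,*
$$\exp(-Cn^{1-2/\xi})\le\Delta_n\le\exp(-cn^{1-2/\xi}).$$
*The lower bound holds for every link. The upper bound is attained by a nonrandomized residual $T_i$ of the form (4). For each $\beta\in\mathcal B$ it satisfies*
$$T_i=R_i'+O_p(n^{-3/2}),$$
*where $R_i'$ is the residual of Cordeiro and Simas (2009), with $\rho_i$ evaluated at $\hat\beta$.*

For the lower bound, (9) gives $F(\delta;\theta_0)\ge\exp(-C\delta^{-\gamma})$ for small $\delta$. It remains to take $k=2$ and $\delta=n^{-1/\xi}$ in (8). The other assertions are proved in the Appendix.

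## 5 Some special models

### 5.1 Normal models

In the normal linear model with leverage $z_{ii}<1$, the familiar residual $R_i/(1-z_{ii})^{1/2}$ is exact for unknown $\phi$. Together with Theorem 2, this shows that both families allowed by Theorem 1 do occur, and that with the canonical link neither requires $\phi$ to be known.

### 5.2 Gamma models

In a one-way layout the log and reciprocal links define the same model, so Theorem 2 covers both. More is true in this case. For a single sample, $Z(\phi)$ is proportional to $G(\phi)^n/G(n\phi)$. By (7), $Z/G^{n-1}$ is the Laplace transform of a positive measure. The proof of Theorem 2(a), with $n-1$ copies of $\varepsilon^*$, then yields $n-1$ independent randomized exact statistics. A layout with $p$ groups yields $n-p$ of them.

### 5.3 Inverse Gaussian models

Here $\xi=3$. Under (A), with canonical link and known $\phi$, we obtain $-\log\Delta_n\asymp n^{1/3}$. The dependence of the support of $\varepsilon_i$ on $\mu_i$ is thus no obstacle at any fixed order in $n^{-1}$. It does, however, exclude both an exact correction and an error of order $e^{-cn}$.

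### 5.4 Models with a power law at the boundary

Suppose that the family in Theorem 3 satisfies $F(y_*+\delta;\theta_0)\ge c\delta^a$ for small $\delta$. Taking $\delta=n^{-1/2}$ and an arbitrarily large fixed $k$ in (8) gives
$$\Delta_n\ge n^{-a/2-o(1)}.$$
For the family generated by the uniform distribution on $(0,1)$, we have $a=1$, so no statistic has error $O(n^{-1})$. The agreement to order $n^{-1}$ obtained by Loynes' method therefore cannot hold uniformly in $x$ and $\beta$ for all continuous GLMs.

## 6 Conclusion

In models with an intercept, the existence of an exactly corrected Pearson residual singles out the normal and gamma families. With the canonical link, both admit such a residual even when the dispersion is unknown. For power variance functions with $\xi>2$, the attainable accuracy is limited by the probability near the endpoint of the support. In regular canonical models with known dispersion, the optimal exponent is reached by a residual whose first correction term is that of Cordeiro and Simas.

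We have not proved the upper bound of Theorem 4 for other links or for unknown $\phi$. Nor have we extended Theorem 2 to the log link with a general design.

## Appendix

We complete the proof of Theorem 4. The estimator $K_S$, with $S=X^TY$, is a truncated form of the inversion integral for unbiased estimation in exponential families (Washio, Morimoto and Ikeda, 1956). We prove its monotonicity by the saddlepoint method (Daniels, 1954).

Put
$$r=n^{-1/\xi},\qquad N=nr^2=r^{-\gamma}=n^{1-2/\xi},\qquad \mathcal C=[-r,r]^p .$$
Let $\mathcal B'$ be a slightly larger ball, concentric with $\mathcal B$, for which (A) still holds. All bounds are for large $n$ and are uniform in the stated ranges. Powers of $n$ are absorbed into $e^{-cN}$.

**Step 1: analytic bounds for the target.** The asymptotics of $M$ give $M(z/2)\le CM(z)$ for $z>0$. Hence, for real $\tau$,
$$|M'(z+\mathrm i\tau)|\le|M'(z)|\le CM(z/2)/z\le CM(z)/z .$$
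So $|M(z+\mathrm i\tau)/M(z)-1|\le1/2$ when $|\tau|\le cz$. By (9), $f_0$ is holomorphic and has no zeros in a sector about the positive axis. In that sector,
$$|f_0'(y)/f_0(y)|\le C(1+|y|^{-\gamma-1}),\qquad |f_0(y)|\le Ce^{-c|y|^{-\gamma}}.$$
Narrow the sector if necessary, and let $\theta$ lie in a small complex neighbourhood of a compact subset of $(-\infty,0)$. Then $\operatorname{Re}(\theta y)\le-c|y|$. Integration along rays shows that $F(y;\theta)$ is holomorphic in both arguments, with
$$|F(y;\theta)|\le Ce^{-c|y|^{-\gamma}},\qquad|1-F(y;\theta)|\le Ce^{-c|y|}.\tag{10}$$

Write $y(x,\theta)=\mu(\theta)+\sigma(\theta)x$. The distribution function and density of $\varepsilon$ are
$$Q(x;\theta)=F\{y(x,\theta);\theta\},\qquad q(x;\theta)=\sigma(\theta)\,\pi\{y(x,\theta);\theta\}.$$
Let $\theta=X_i^T\beta$ with $\beta\in\mathcal B'$, and let $\mathcal D(\theta)$ be the disc of radius $4\sqrt p\,|X_i|r$ about $\theta$. Suppose that $\bar y=y(x,\theta)\in[Ar,N]$, where $A$ is a large constant. On $\mathcal D(\theta)$ we have $|\partial_\theta y|\le C(1+\bar y)$, and hence
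$$|y(x,\cdot)-\bar y|\le C(A^{-1}+r)\,\bar y .\tag{11}$$
So $y(x,\cdot)$ stays in the sector and within $\bar y/2$ of $\bar y$. In particular, $Q(x;\cdot)$ is holomorphic and bounded on $\mathcal D(\theta)$. Moreover,
$$|\partial_\theta\log q|\le C(1+\bar y)(1+\bar y^{-\gamma-1})\le C(r+A^{-\gamma-1})\,nr\le\epsilon\,nr\tag{12}$$
on this disc. The constant $\epsilon>0$ can be made as small as we wish by the choice of $A$.

**Step 2: the inversion operator.** The cumulant generating function of $S-E_\beta S$ is
$$\Psi_\beta(\zeta)=\sum_j\{b(\theta_j+X_j^T\zeta)-b(\theta_j)-\mu_jX_j^T\zeta\}.$$
Its Hessian $J$ at zero has eigenvalues between $cn$ and $Cn$. Its third and fourth derivatives are $O(n)$ in a fixed complex neighbourhood of zero. Thus
$$\operatorname{Re}\Psi_\beta(u+\mathrm it)\le Cn|u|^2-cn|t|^2\quad\text{on}\quad\mathcal R=\{u+\mathrm it:|u|\le r,\ t\in\mathcal C\}.\tag{13}$$

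For every real $t$, at least $cn$ rows satisfy $|X_j^Tt|\ge c|t|$. The explicit form of $b$ then gives
$$|e^{\Psi_\beta(\mathrm it)}|\le\exp\{-cn\min(|t|^2,|t|^\alpha)\},\tag{14}$$
and this remains true if the $i$th term is omitted. Consequently
$$I_\beta:=\int_{\mathbb R^p}e^{\Psi_\beta(\mathrm it)}dt=(2\pi)^{p/2}(\det J)^{-1/2}\{1+O(n^{-1})\}.$$

For a value $s$ of $S$ with $\hat\beta\in\mathcal B'$, and for $g$ holomorphic on $\mathcal D(\hat\theta_i)$, define
$$\mathcal A_sg=I_{\hat\beta}^{-1}\int_{\mathcal C}g(\hat\theta_i+\mathrm iX_i^Tt)\,e^{\Psi_{\hat\beta}(\mathrm it)}dt .$$
This is real if $g$ is real on the real axis. Also $|\mathcal A_sg|\le C\sup|g|$ and $\mathcal A_s1=1+O(e^{-cN})$.

We shall move the contour twice. There are constants $\kappa_0\in(0,1)$ and $c_0>0$, independent of $A$ and $\epsilon$, with the following property. If $\psi$ is holomorphic on a neighbourhood of $\mathcal R$ and $|u|\le\kappa_0r$, then
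$$\int_{\mathcal C}(\psi e^{\Psi_{\hat\beta}})(\mathrm it)\,dt=\int_{\mathcal C}(\psi e^{\Psi_{\hat\beta}})(u+\mathrm it)\,dt+O\big(e^{-c_0N}\sup_{\mathcal R}|\psi|\big).\tag{15}$$
To see this, apply Cauchy's theorem one coordinate at a time. On the connecting pieces $|t|\ge r$ and the real part has norm at most $\kappa_0r$, so (13) gives the bound.

**Step 3: positivity.** Define $x_-$ and $x_+$ by $y(x_-,\hat\theta_i)=Ar$ and $y(x_+,\hat\theta_i)=N$. We claim that $\mathcal A_sq(x;\cdot)>0$ for $x\in[x_-,x_+]$. Put
$$v(\zeta)=\log\frac{q(x;\hat\theta_i+X_i^T\zeta)}{q(x;\hat\theta_i)},\qquad\Phi=\Psi_{\hat\beta}+v .$$
By (12) and Cauchy's estimate, on $\mathcal R$ the function $v$ is $O(\epsilon N)$, its gradient is $O(\epsilon nr)$, and its Hessian is $O(\epsilon n)$. The implied constants do not depend on $\epsilon$.

For small $\epsilon$, the function $\Phi$ is therefore strongly convex on the real ball $|u|\le r$. It has a stationary point $u_*$ with $|u_*|\le C\epsilon r$ and $\Phi(u_*)\ge-C\epsilon N$. For $t\in\mathcal C$,
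$$\Phi(u_*+\mathrm it)=\Phi(u_*)-\tfrac12t^TJt+O(\epsilon n|t|^2).$$
Applying (15) with $\psi=e^v$ and $u=u_*$, we obtain
$$\frac{\mathcal A_sq(x;\cdot)}{q(x;\hat\theta_i)}=e^{\Phi(u_*)}\{1+O(\epsilon)+o(1)\}+O\big(n^{p/2}e^{(C\epsilon-c_0)N}\big).$$
The left side is real, and it is positive once $\epsilon$ is small enough. We now fix $\epsilon$ and $A$.

Thus $\mathcal A_sQ(x;\cdot)$ increases on $[x_-,x_+]$. By (10) and (11), it is $O(e^{-cN})$ at $x_-$ and $1+O(e^{-cN})$ at $x_+$. Let $K_s(x)$ equal $0$ for $x<x_-$ and $1$ for $x\ge x_+$. In between, let it equal $\mathcal A_sQ(x;\cdot)$ truncated to $[0,1]$. Then $K_s$ is a distribution function, and
$$K_s(x)=\mathcal A_sQ(x;\cdot)+O(e^{-cN}),\qquad x_-\le x\le x_+ .\tag{16}$$

If the likelihood equations have no solution in $\mathcal B'$, let $K_s$ be degenerate at zero and put $T_i=0$. Otherwise define $T_i$ by (4) with $W=S$. The pair $(Y_i,S)$ has a density for large $n$, so $P(T_i\le x)=EK_S(x)$.

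**Step 4: the bias.** Fix $\beta\in\mathcal B$. Put $\theta=X_i^T\beta$ and $s_0=E_\beta S$, and let $p_\beta$ be the density of $S$. Take $x$ with $y(x,\theta)\in[2Ar,N/2]$.

Let $\mathcal G=\{s:|s-s_0|\le\kappa nr\}$, where $\kappa$ is a small constant. Chernoff's inequality gives $P_\beta(S\notin\mathcal G)=O(e^{-cN})$. For $s\in\mathcal G$, strong convexity shows that $\hat\beta$ exists and that $u=\beta-\hat\beta$ satisfies $n|u|\asymp|s-s_0|$. Hence $|u|\le\kappa_0r$ and $\hat\beta\in\mathcal B'$. By (11), $x\in[x_-,x_+]$.

The exponential form of the model gives
$$p_\beta(s)=(2\pi)^{-p}I_{\hat\beta}\,e^{-\Psi_{\hat\beta}(u)},\qquad\Psi_{\hat\beta}(u)\ge cn|u|^2,\tag{17}$$
and
$$\Psi_{\hat\beta}(u+\mathrm it)-\Psi_{\hat\beta}(u)=\Psi_\beta(\mathrm it)-\mathrm it^T(s-s_0).$$
So, by (15), for $s\in\mathcal G$,
$$p_\beta(s)\,\mathcal A_sg=\mathcal I_g(s)+O(e^{-cN}\sup|g|),\tag{18}$$
where
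$$\mathcal I_g(s)=(2\pi)^{-p}\int_{\mathcal C}g(\theta+\mathrm iX_i^Tt)\,e^{\Psi_\beta(\mathrm it)-\mathrm it^T(s-s_0)}dt .$$

Take $g=Q(x;\cdot)$ and $g_1(z)=\{g(z)-g(\theta)\}/(z-\theta)$. By the maximum principle, $g_1=O(1/r)$ on $\mathcal D(\hat\theta_i)$. Differentiation under the integral sign gives
$$\mathcal I_g=g(\theta)\,\mathcal I_1-X_i^T\nabla_s\mathcal I_{g_1}.$$
By (18), $\int_{\mathcal G}\mathcal I_1=1+O(e^{-cN})$. On the boundary of $\mathcal G$, (17) and (18) give $\mathcal I_{g_1}=O(e^{-cN})$. The divergence theorem, together with (16) and (18), now yields
$$E_\beta K_S(x)=Q(x;\theta)+O(e^{-cN}).$$

At the two ends of the range of $x$ considered, (10) shows that $Q(x;\theta)$ is within $O(e^{-cN})$ of $0$ and of $1$, respectively. By monotonicity, the estimate extends to all real $x$. This proves the upper bound.

**Step 5: comparison with $R_i'$.** With probability arbitrarily close to one, $\hat\beta\in\mathcal B'$ and $Y_i$ lies in a fixed compact subset of $(0,\infty)$. We work on this event and evaluate all coefficients at $\hat\beta$. On $\mathcal C$,
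$$e^{\Psi_{\hat\beta}(\mathrm it)}=e^{-t^TJt/2}\Big\{1-\frac{\mathrm i}6\sum_jb'''(\hat\theta_j)(X_j^Tt)^3\Big\}+O\big\{(n|t|^4+n^2|t|^6)e^{-cn|t|^2}\big\}.$$
For $g$ bounded and holomorphic on a fixed disc about $\hat\theta_i$, it follows that
$$\mathcal A_sg=g-B_ig'-\tfrac12z_{ii}g''+O(n^{-3/2}).\tag{19}$$
Here $z_{jk}=X_j^TJ^{-1}X_k$, and $B_i=-\frac12\sum_jz_{ij}z_{jj}b'''(\hat\theta_j)$ is the first-order bias of $\hat\eta_i$ (Cordeiro and McCullagh, 1991).

Fourier inversion and (14) give
$$P(Y_i\le y\mid S=s)=\mathcal A_sF(y;\cdot)+O(e^{-cN}).$$
Moreover $F(Y_i;\hat\theta_i)=Q(R_i;\hat\theta_i)$, and $K_s'=q+O(n^{-1})$ is bounded below near $R_i$. Hence (4) and (19) give
$$T_i-R_i=\frac{B_i(Q_\theta-F_\theta)+\frac12z_{ii}(Q_{\theta\theta}-F_{\theta\theta})}{q}+O(n^{-3/2}),$$
where subscripts on $Q$ and $F$ denote partial derivatives at $x=R_i$ and $y=Y_i$. By the chain rule,
$$Q_\theta-F_\theta=\pi y_\theta,\qquad Q_{\theta\theta}-F_{\theta\theta}=\pi\{2\sigma xy_\theta+y_{\theta\theta}\}+\pi_yy_\theta^2 .$$

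For canonical models, Cordeiro and Simas use the functions
$$e(x)=-V^{1/2}-\tfrac12V^{(1)}x,\qquad h(x)=\tfrac14\{(V^{(1)})^2-2VV^{(2)}\}x,$$
where $V^{(k)}=d^kV/d\mu^k$. Direct differentiation gives $y_\theta=-\sigma e$ and $y_{\theta\theta}=-\sigma(V^{(1)}e+h)$. Since $q=\sigma\pi$, the leading term of $T_i-R_i$ is
$$e(x)\Big\{-\tfrac12V^{(1)}z_{ii}-B_i-V^{1/2}z_{ii}x\Big\}-\tfrac12z_{ii}h(x)+\tfrac12z_{ii}e(x)^2\,\partial_x\log q,$$
evaluated at $x=R_i$. This is their correction function $\rho_i$ for the canonical link with $\phi=1$. ∎
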